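# A short proof that weighted complementary approximate KKT sequences are complementary under analytic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Prado, Santos and Simões proved that every *weighted complementary approximate Karush-Kuhn-Tucker* (WCAKKT) sequence is a *complementary approximate Karush-Kuhn-Tucker* (CAKKT) sequence, with the same multipliers, provided that the constraints are analytic and the gradient of the objective function is bounded near the limit point. Their proof relies on resolution of singularities. This work gives a short proof of the same theorem, under the same hypotheses, without desingularization. The iterates and their multipliers are replaced by one analytic curve, along which the chain rule produces the required integer weights. The curve comes from the classical curve selection lemma, whose proof is included, so that the only results taken for granted are the Weierstrass preparation and division theorems and the Newton-Puiseux theorem.

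**Keywords:** Nonlinear programming, Sequential optimality conditions, Curve selection lemma

**AMS Classification:** 90C46, 90C30, 32B05

# 1 Introduction

The purpose of this work is to give a short and elementary proof of the main theorem of Prado, Santos and Simões [10], which identifies two sequential optimality conditions for problems with analytic constraints.

Sequential optimality conditions hold at local minimizers without any constraint qualification, and they justify the stopping criteria of nonlinear programming methods. The *approximate Karush-Kuhn-Tucker* (AKKT) conditions [1] are the basic example. The stronger CAKKT conditions [2] also ask that the product of each constraint by its multiplier tend to zero, which is hard to verify when the multipliers are unbounded. The WCAKKT conditions of [10] ask for this only along subsequences on which a suitably weighted sum of the products tends to zero. They can often be checked just by inspecting signs. The main theorem of [10] says that nothing is lost in this relaxation if the constraints are analytic and the objective function has a locally bounded gradient.

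The only earlier proof known to us is the original one. It applies a desingularization theorem [12] to turn all the nontrivial active constraints into monomials, up to nonvanishing factors, on an auxiliary manifold. The iterates are then lifted to that manifold, and Euler's identity is applied in a chart. We keep the idea that the weights are orders of vanishing. However, an analytic function of *one* variable is already a monomial times a nonvanishing factor, unless it is zero. Hence it suffices to restrict the problem to a curve, provided that the curve carries the multipliers as well as the primal variables. This yields an exact linear relation with positive integer coefficients, and an orthogonal projection transfers the relation back to the given sequence.

The tools have a long history. Selecting a curve and comparing orders along it is a standard technique, for which we refer to Milnor [7]. It has been applied to points together with their Lagrange multipliers in polynomial optimization; see, e.g., Pham [9]. Integer relations like the one in Theorem 4.1 below also occur in the study of products of complex powers of analytic functions, by Kashiwara and Kawai [5] and by Briançon, Maisonobe and Merle [3]. The closest statement of this kind that we know is due to Sattelberger and van der Veer [11, Def. 2.7 and Prop. 2.10]. They use arcs and vectors of orders for exact critical points in the algebraic setting, and derive the relation from a normal crossing compactification. Accordingly, we claim no novelty for curve selection or for the appearance of integer relations. Our contribution is the short route from them to the theorem of [10].

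The text is organized as follows. Section 2 recalls the AKKT and CAKKT conditions, and Section 3 states the main theorem. Section 4 contains its proof and a discussion of the analyticity assumption. Section 5 recovers the sign criterion used for algorithms, and Section 6 closes the work.

**Notation**

- $\mathbb{N}=\{0,1,2,\dots\}$, $\mathbb{N}^*=\{1,2,\dots\}$ and $I_\ell=\{1,\dots,\ell\}$.
- $\|\cdot\|$ is the Euclidean norm, and $u^Tv=\sum_i u_iv_i$, also for complex vectors.
- $\mathcal{K}\subset_\infty\mathbb{N}$ indicates an infinite subset, and $\lim_{k\in\mathcal{K}}$ is the limit along it.
- $\varphi\equiv0$ means that $\varphi$ vanishes on a neighborhood of the point under consideration.

# 2 Preliminaries

Consider the problem

$$\min_{x\in\mathbb{R}^n} f(x)\quad\text{s.t.}\quad c(x)\le0,\quad h(x)=0,\tag{1}$$

with differentiable $f:\mathbb{R}^n\to\mathbb{R}$, $c:\mathbb{R}^n\to\mathbb{R}^p$ and $h:\mathbb{R}^n\to\mathbb{R}^q$. To treat all the constraints together, set $m=p+q$ and $g=(c,h)$. Given points $x^k$ and multipliers $y^k=(\mu^k,\lambda^k)\in\mathbb{R}^p_+\times\mathbb{R}^q$, define the complementarity residual $r^k\in\mathbb{R}^m$ by

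$$r_i^k=y_i^k\,g_i(x^k),\qquad i\in I_m.$$

**Definition 2.1** (AKKT [1] and CAKKT [2]). *Let $x^*$ be feasible for (1). A sequence $x^k\to x^*$ is an AKKT sequence, with multipliers $\{y^k\}$, if*

$$\nabla f(x^k)+\sum_{i=1}^m y_i^k\nabla g_i(x^k)\to0\tag{2}$$

*and $\min\{-c_i(x^k),\mu_i^k\}\to0$ for all $i\in I_p$. It is a CAKKT sequence, with multipliers $\{y^k\}$, if (2) holds and $r^k\to0$. The limit $x^*$ is then called an AKKT point or a CAKKT point, respectively.*

If $g_i(x^*)\ne0$, then $g_i$ is an inequality constraint with $c_i(x^*)<0$. Thus AKKT multipliers satisfy

$$y_i^k\to0\quad\text{whenever } g_i(x^*)\neq0.\tag{3}$$

# 3 The weighted condition and the main result

The following is Definition 3.1 of [10], with its two sequences of weights gathered into one.

**Definition 3.1** (WCAKKT). *An AKKT sequence $x^k\to x^*$ with multipliers $\{y^k\}$ is a WCAKKT sequence, $\{y^k\}$ are WCAKKT multipliers, and $x^*$ is a WCAKKT point, if the following holds:*

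**(W)** *for every $\mathcal{K}\subset_\infty\mathbb{N}$ and every sequence $\{\omega^k\}_{k\in\mathcal{K}}\subset\mathbb{R}^m$ converging to a vector of $(\mathbb{N}^*)^m$,*

$$\lim_{k\in\mathcal{K}}(\omega^k)^Tr^k=0\quad\Longrightarrow\quad\lim_{k\in\mathcal{K}}r^k=0.$$

Every CAKKT sequence is clearly a WCAKKT sequence. The converse is the result to be proved in the next section.

**Theorem 3.1** (**Main Theorem**, [10, Thm. 3.1]). *Let $x^*$ be feasible for (1). Suppose that, in a neighborhood of $x^*$, the functions $c$ and $h$ are analytic and $\nabla f$ is bounded. Then each WCAKKT sequence converging to $x^*$ is a CAKKT sequence, and its WCAKKT multipliers are CAKKT multipliers.*

# 4 Analytic curves and the proof of the main result

We need only the complex form of the curve selection lemma, which involves no inequalities. It is a textbook result (cf. [6, Thm. III.25]). For completeness, it is proved after the main theorem.

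**Lemma 4.1** (Curve selection). *Let $F_1,\dots,F_\ell,G$ be holomorphic near $w^*\in\mathbb{C}^N$. Suppose that there are points $w^k\to w^*$ at which all the $F_j$ vanish and $G$ does not. Then there is a holomorphic curve $w(t)$, defined near $0\in\mathbb{C}$, such that $w(0)=w^*$, $F_j(w(t))\equiv0$ for all $j\in I_\ell$, and $G(w(t))\not\equiv0$.*

The next result provides the weights.

**Theorem 4.1.** *Let $g_1,\dots,g_m$ be real analytic near $x^*\in\mathbb{R}^n$. Let $x^k\to x^*$ in $\mathbb{R}^n$ and $\{y^k\}\subset\mathbb{R}^m$ be such that*

$$z_i^k:=y_i^kg_i(x^k)\to z_i^*\quad(i\in I_m)\qquad\text{and}\qquad v^k:=\sum_{i=1}^m y_i^k\nabla g_i(x^k)\to v^*,$$

*where $z_i^*=0$ whenever $g_i(x^*)\ne0$. Then $\omega^Tz^*=0$ for some $\omega\in(\mathbb{N}^*)^m$.*

*Proof.* Since $\{y^k\}$ may be unbounded, write $y^k=a^k/s_k$, with $s_k=2^{-k}/(1+\|y^k\|)$. The points $(x^k,z^k,v^k,a^k,s_k)$ converge to $(x^*,z^*,v^*,0,0)$, have $s_k\neq0$, and solve the equations

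$$a_i\,g_i(x)=s\,z_i\quad(i\in I_m),\qquad\sum_{i=1}^m a_i\nabla g_i(x)=s\,v.\tag{4}$$

Extend the $g_i$ to complex arguments by their power series. Lemma 4.1, with $G=s$, gives a holomorphic curve $(x(t),z(t),v(t),a(t),s(t))$ that starts at $(x^*,z^*,v^*,0,0)$, satisfies (4), and has $s(t)\not\equiv0$.

Let $\varphi_i(t)=g_i(x(t))$. If $\varphi_i\not\equiv0$, then $\omega_i(t):=t\varphi_i'(t)/\varphi_i(t)$ is holomorphic near $0$, and $\omega_i(0)$ is the order of vanishing of $\varphi_i$ at $0$. If $\varphi_i\equiv0$, put $\omega_i(t):=1$. In both cases $t\varphi_i'=\omega_i\varphi_i$, and $\omega_i(0)\in\mathbb{N}^*$ whenever $g_i(x^*)=0$. Along the curve, (4) and the chain rule give

$$s\sum_{i=1}^m\omega_iz_i=\sum_{i=1}^m a_i\omega_i\varphi_i=t\sum_{i=1}^m a_i\nabla g_i(x)^Tx'=s\,t\,v^Tx'.$$

Cancelling $s\not\equiv0$ and setting $t=0$, we obtain $\sum_{i=1}^m\omega_i(0)z_i^*=0$. If $g_i(x^*)\ne0$, then $z_i^*=0$, so the coefficient $\omega_i(0)$ may be replaced by $1$. All the coefficients are now positive integers. □

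***Proof of Theorem 3.1.*** Let $x^k\to x^*$ be a WCAKKT sequence with multipliers $\{y^k\}$, and suppose that $r^k\not\to0$. Take $\delta>0$ and $\mathcal{K}\subset_\infty\mathbb{N}$ such that $\|r^k\|\ge\delta$ for $k\in\mathcal{K}$. By (2) and the boundedness of $\nabla f$, the vectors $\sum_i y_i^k\nabla g_i(x^k)$ are bounded. Shrinking $\mathcal{K}$, we may therefore assume that

$$z^k:=\frac{r^k}{\|r^k\|}\qquad\text{and}\qquad\frac{1}{\|r^k\|}\sum_{i=1}^m y_i^k\nabla g_i(x^k)$$

converge along $\mathcal{K}$. Let $z^*=\lim_{k\in\mathcal{K}}z^k$. By (3), $z_i^*=0$ whenever $g_i(x^*)\ne0$. Theorem 4.1, applied along $\mathcal{K}$ to the multipliers $y^k/\|r^k\|$, yields

$$\omega^Tz^*=0\quad\text{for some }\omega\in(\mathbb{N}^*)^m.\tag{5}$$

Now project $\omega$ onto the hyperplane orthogonal to the unit vector $z^k$:

$$\omega^k:=\omega-(\omega^Tz^k)\,z^k,\qquad k\in\mathcal{K}.$$

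Then $(\omega^k)^Tr^k=0$ for all $k\in\mathcal{K}$, and $\lim_{k\in\mathcal{K}}\omega^k=\omega$ by (5). Condition **(W)** gives $\lim_{k\in\mathcal{K}}r^k=0$, contradicting $\|r^k\|\ge\delta$. Hence $r^k\to0$, which together with (2) is the CAKKT condition. □

**Remark 4.1.** *Condition **(W)** was used only to reach the final contradiction. Thus, under the assumptions of Theorem 3.1 on $f$, $c$ and $h$, every AKKT sequence has a subsequence along which $(\omega^k)^Tr^k\to0$, for weights $\omega^k$ converging to a vector of $(\mathbb{N}^*)^m$. Indeed, if $r^k\to0$, take all weights equal to $1$, and otherwise take those constructed above. This recovers Theorem 4.1 of [10].*

We now prove Lemma 4.1 by the classical method of eliminating one variable at a time. Two standard facts are used.

- *Weierstrass preparation and division* [4, Ch. II]. Let $F(u,\xi)$ be holomorphic near $0\in\mathbb{C}^{N-1}\times\mathbb{C}$, and let $F(0,\cdot)$ have a zero of finite order $d\geq1$ at $0$. Near the origin, $F$ is a nonvanishing holomorphic function times a monic polynomial in $\xi$ of degree $d$, whose other coefficients are holomorphic in $u$ and vanish at $u=0$. Moreover, every holomorphic germ is a multiple of $F$ plus a polynomial in $\xi$ with coefficients holomorphic in $u$.
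- *Newton-Puiseux theorem* [8]. The Puiseux series, that is, the germs at $0$ of meromorphic functions of $t^{1/e}$ for some $e\in\mathbb{N}^*$, form an algebraically closed field.

***Proof of Lemma 4.1.*** Take $w^*=0$ and argue by induction on $N$. If every $F_j\equiv0$, as is the case when $N=0$, the line $w(t)=tw^k$ works for any fixed large $k$.

Otherwise, say $F_1\not\equiv0$, and choose linear coordinates $w=(u,\xi)$ such that $F_1(0,\cdot)$ has a zero of finite order $d\ge1$ at $0$. Replace $F_1$ by its Weierstrass polynomial, and replace $F_2,\dots,F_\ell,G$ by their remainders modulo $F_1$. Once finitely many $w^k=(u^k,\xi_k)$ are discarded, this changes neither the hypothesis nor the conclusion. All the functions are now polynomials in $\xi$.

Let $A(u)$ be the matrix whose columns are the coefficient vectors of the remainders modulo $F_1$ of $\xi^iF_j$, for $0\le i<d$ and $j\in I_\ell$. Let $b(u)$ be the corresponding vector for $G^d$. As $F_1$ is monic, their entries are polynomials in the coefficients of the $F_j$ and $G$, hence holomorphic in $u$. Whenever these coefficients take values in an algebraically closed field,

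$$\text{some common root of the }F_j\text{ is not a root of }G\iff\operatorname{rank}A<\operatorname{rank}[A\ \ b].\tag{6}$$

Indeed, the columns of $A$ span, modulo $F_1$, the ideal generated by $D=\gcd(F_1,\dots,F_\ell)$. So $b$ lies in their span exactly when $D$ divides $G^d$. Since $\deg D\le d$, this means that every root of $D$ is a root of $G$.

Over $\mathbb{C}$, the left side of (6) holds at each $u^k$, with the root $\xi_k$. Passing to a subsequence, $A(u^k)$ has constant rank $\rho$, and a fixed minor $\Delta$ of order $\rho+1$ of $[A\ \ b]$ is nonzero at every $u^k$. The induction hypothesis gives a curve $u(t)$, with $u(0)=0$, along which all the minors of order $\rho+1$ of $A$ vanish identically and $\Delta$ does not.

The right side of (6) therefore holds at $u(t)$, over the field of Puiseux series. Hence some Puiseux series $\xi(t)$ is a root of every $F_j(u(t),\cdot)$ and not of $G(u(t),\cdot)$. The nonleading coefficients of the monic polynomial $F_1(u(t),\cdot)$ tend to zero with $t$, so $\xi(t)\to0$. For a suitable $e\in\mathbb{N}^*$, the curve $w(t)=(u(t^e),\xi(t^e))$ is then holomorphic and has the required properties. □

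**Discussion.** Earlier CAKKT results, such as those in [2], assume a Łojasiewicz-type inequality for the infeasibility measure. One may ask whether that inequality alone could give a still shorter proof of Theorem 3.1. It cannot, because the theorem is false under that assumption. Fix an irrational $\alpha>1$ and consider the continuously differentiable problem

$$\min_{x\in\mathbb{R}^2}\ x_2\quad\text{s.t.}\quad h_1(x):=|x_1|^\alpha e^{x_2}=0,\quad h_2(x):=x_1=0.$$

Near the origin, $P=h_1^2+h_2^2$ satisfies the Łojasiewicz inequality $\|\nabla P\|\ge2|x_1|\ge P^{1/2}$. For $k\geq1$, take $x^k=(1/k,0)$ and $\lambda^k=(-k^\alpha,\alpha k)$. The left side of (2) is zero, and $r^k=(-1,\alpha)$. No vector of positive integers is orthogonal to $(-1,\alpha)$, so **(W)** holds vacuously and the origin is a WCAKKT point. On the other hand, for any sequences satisfying (2), the second component gives $\lambda_1^kh_1(x^k)\to-1$. Thus the origin is not a CAKKT point. What fails is precisely the integrality of orders of vanishing used in Theorem 4.1.

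# 5 Algorithmic consequences

The applications in [10, Sect. 5] all go through a condition on the signs of the residuals. The resulting criterion, obtained there by combining Lemma 5.1, Proposition 5.1 and Theorem 3.1, can be read directly from (5).

**Corollary 5.1.** *Let $f$, $c$, $h$ and $x^*$ be as in Theorem 3.1, and let $x^k\to x^*$ be an AKKT sequence with multipliers $\{y^k\}$. Suppose that, for some $\theta_k\to0$, either $r_i^k\ge\theta_k$ for all $i$ and $k$, or $r_i^k\le\theta_k$ for all $i$ and $k$. Then $\{x^k\}$ is a CAKKT sequence with the same multipliers.*

*Proof.* If $r^k\not\to0$, the derivation of (5) applies, since it does not use **(W)**. As $\|r^k\|\ge\delta$ on $\mathcal{K}$, the unit vector $z^*$ satisfies $z^*\ge0$ or $z^*\le0$. In either case $\omega^Tz^*\ne0$, contradicting (5). □

For instance, the multiplier estimates of the quadratic penalty method give $r^k\ge0$, and feasible iterates give $r^k\le0$. We refer to [10] for the verification of the sign condition for augmented Lagrangian, inexact restoration and penalty-barrier methods.

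# 6 Final remarks

For analytic constraints and a locally bounded objective gradient, the equivalence between WCAKKT and CAKKT sequences follows from the chain rule along one curve and an orthogonal projection. The given sequence need not lie on the curve: only the limit of its normalized residuals matters, and the freedom to vary the weights in **(W)** absorbs the difference. The extension to subanalytic constraints suggested in [10, Remark 4.1] is not part of the main theorem and has not been treated here.
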